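# A Short Proof of the Cho–Matsui Theorem on the Prisoners' Dilemma, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players repeat the prisoners' dilemma. Each keeps his action with a probability that is a steep sigmoid function of his current payoff minus his average past payoff. Cho and Matsui (2003) describe where the average payoffs go. I give a short proof of their theorem, based on a list of seven cycles of play and a lemma on level sets. Their statement admits all steep sigmoids, and examples show that it is false in that generality. I assume that the probability of switching at a tie is bounded away from zero. To rule out cooperation when the gain from defection is large, and to prove the claim about local stability, I also assume that the players share one sigmoid and that its derivative is log-concave. The resulting theorem becomes false if any of these three conditions is deleted.

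**Keywords.** aspiration, cycle decomposition, Lyapunov function, prisoners' dilemma, satisficing, stochastic approximation

## 1 Introduction

A satisficing player (Simon (1955)) changes his action when its payoff disappoints him. If his aspiration is the average of his past payoffs, then play moves the aspirations and the aspirations move play. Cho and Matsui (2003, CM) study this feedback in symmetric 2×2 games. The present paper reproves their main result, Theorem 7.3, which concerns the prisoners' dilemma.[^1]

Let mutual cooperation pay 1 and mutual defection 0, and let a lone defector receive $1+g$ and his victim $-\ell$. The theorem has four cases. If $g<1$ and $\ell<1$, the players come to cooperate. If $g>1$ and $\ell<1$, they settle into a cycle of cooperation, cheating and punishment. If $g>1$ and $\ell>1$, the victim is held to payoff zero. This last conclusion is almost sure convergence when $g^2+1>\ell^2+\ell$, and a claim about local stability otherwise.

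The proof in CM goes through eight regions of the plane and the strips between them. It uses Jacobians at three kinds of stationary state, index theory and a study of nullclines. It also relies on theorems of Kushner and Yin (1997), Dupuis and Kushner (1989) and Woodford (1990). I know of no other proof.

The proof here starts from two observations. First, the stationary payoff at fixed aspirations is nearly a mixture of the mean payoffs of seven cycles, and one can see by inspection which cycles are present. This handles the strips together with the regions. Second, the limit set of the aspirations avoids any level set that the mean dynamics cross in one direction only. One piecewise linear function then settles $g<1$, and a second handles both convergence cases with $g>1$. A single inequality rules out cooperation in those cases, and a single Jacobian gives local stability. Apart from elementary facts about finite Markov chains and differential equations, the only tools are martingale convergence and the Poincaré–Miranda theorem.

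The statement has to be corrected before it can be proved. CM allow any sigmoid functions close to the step function, and Section 3 shows that each of the four cases then fails. I assume throughout that a player whose payoff equals his aspiration switches with probability at least $\delta$. To exclude cooperation, and in the fourth case, I assume in addition a common sigmoid with a log-concave derivative. The appendices of CM also assume the bound $\delta$ and a common sigmoid. Log-concavity replaces their further restrictions on its shape, which do not suffice.

The model, the mean dynamics, the limit points and their interpretation by cycles are due to CM, who build on Karandikar, Mookherjee, Ray, and Vega-Redondo (1998) and Posch, Pichler, and Sigmund (1999). Controlling average payoffs by separating lines goes back to Blackwell (1956) and Smale (1980); see also Akin (2016). Lemma 5.1 is an elementary relative of the limit set theorem in Benaïm (1999), and its proof uses the Poisson equation as in Benveniste, Métivier, and Priouret (1990). Lemma 5.2 is a simple nonconvergence result of the type found in Pemantle (1990) and Raimond and Tarrès (2023). The balance equations in Lemma B.1 are the identity behind Press and Dyson (2012); see Akin (2013, Theorem 1.3). The concavity used in Lemma 4.1 appears in Bobkov (1996). All of these lemmas are proved below.

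Sections 2 to 4 give the model, the counterexamples and the assumptions. Section 5 states the two probabilistic lemmas. Section 6 lists the cycles and states the theorem, and Section 7 records what remains open. The longer proofs are in the appendices.

[^1]: Numbering and comments refer to the version of May 12, 2003. I have not compared it with the text published in 2005.

## 2 Model

The component game is

$$
\begin{array}{c|cc}
 & C & D\\ \hline
C & 1,\ 1 & -\ell,\ 1+g\\
D & 1+g,\ -\ell & 0,\ 0
\end{array}
\tag{2.1}
$$

with $g,\ell>0$. Write $u(s)$ for the payoff vector at the outcome $s\in\{CC,CD,DC,DD\}$, and $V$ for the convex hull of the four payoff vectors. The first outcome $s_1$ is arbitrary. The aspiration vector in period $t$ is

$$a_t=\frac1t\sum_{k=1}^t u(s_k)\in V .$$

Given the history, the players move independently, and player $i$ repeats his action with probability $h_i(u_i(s_t)-a_{i,t})$. Here $h_i:\mathbb R\to(0,1)$ is a *sigmoid*: it is nondecreasing and $C^1$, with limit $1$ at $+\infty$ and limit $p\ge0$ (the inertia) at $-\infty$. Put $q_i=1-h_i$.

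If the aspirations are frozen at $a$, the outcomes form a Markov chain whose transition matrix $P_a$ has positive entries. Let $\sigma_a$ be its invariant distribution, and let $U(a)=\sum_s\sigma_a(s)u(s)$. Both are $C^1$ in $a$. The *mean dynamics* are

$$\dot a=\Psi(a):=U(a)-a. \tag{2.2}$$

A zero of $\Psi$ is a *stationary state*. It is *locally stable* if all solutions that start near it converge to it.

Let $\Lambda$ be the set of limit points of $(a_t)$. It is compact, and it is connected because $a_{t+1}-a_t\to0$. The notation $a_t\to N_\rho(z)$ means that $\Lambda$ lies within distance $\rho$ of $z$.

## 3 Examples

The hypothesis of CM is that the graph of each $h_i$ is close, in the Hausdorff metric, to that of $\mathbf 1_{x\ge0}$ with its jump filled in. Up to a factor of 2 in $\epsilon$, this says

$$h_i(-\epsilon)\le\epsilon,\qquad h_i(\epsilon)\ge1-\epsilon\qquad(i=1,2). \tag{3.3}$$

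Their conclusions never allow a limit or a locally stable state near $(0,0)$. For $g>1$ they allow none near $(1,1)$. Condition (3.3) excludes neither.

Call $a^*$ a *trap* if $P_a$ is constant on a ball around $a^*$ and $U(a^*)=a^*$. A trap is locally stable, since $\Psi(a)=a^*-a$ on the ball. Moreover, $a_t\to a^*$ with positive probability. Indeed, for large $n$ some history of length $n$ brings $a_n$ within half the radius of $a^*$, and every history has positive probability. Continue it with the homogeneous chain. By the ergodic theorem,

$$\sup_k\ \frac1{n+k}\Big|\sum_{j=1}^k\big(u(s_{n+j})-a^*\big)\Big|$$

tends to zero in probability as $n\to\infty$. So with positive probability the process stays in the ball and converges to $a^*$.

**Example 3.1.** Let $h_1=h_2$ equal $\theta$ on $(-\infty,-\epsilon]$ and $1-\theta$ on $[-\epsilon/2,\,1+g+\ell]$, with $\epsilon$ small. When $|a_1|,|a_2|<\epsilon/2$, a player switches with probability $1-\theta$ after the payoff $-\ell$, and with probability $\theta$ otherwise. This chain enters $CC$ with probability $\theta^2$ and leaves it with probability at least $\theta$. It enters $CD$ and $DC$ with probability $O(\theta)$ and leaves them with probability at least $1-\theta$. Hence $\sigma_a(DD)=1-O(\theta)$. If $\theta$ is much smaller than $\epsilon$, the mean payoff of the chain is a trap near $(0,0)$. This works for all $g$ and $\ell$.

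**Example 3.2.** Let $1<g<1+\ell$, a range that meets all three cases with $g>1$. Consider the chain in which a player switches with probability $\theta$ after a positive payoff and $1-\theta$ otherwise. Its mean payoff is $(1-b,1-b)$, where $b\to0$ as $\theta\to0$. Also $b>0$, because $u_1+u_2<2$ except at $CC$. Let $h_1=h_2$ equal $\theta$ on $(-\infty,-b/2]$, $1/2$ at $0$, and $1-\theta$ on $[b/2,\,1+g+\ell]$. For small $\theta$, condition (3.3) holds and $(1-b,1-b)$ is a trap.[^2]

[^2]: Conditions (i) and (ii) in Appendix D of CM leave $h$ free on $(\epsilon-\epsilon^2,\epsilon)$. A flat piece of suitable height in that interval again makes a state $(1-b,1-b)$ locally stable, contrary to their Lemma E.1.

## 4 Conditions on the sigmoid functions

The first example fails because a player at a tie almost never moves. The second fails because the tail of the sigmoid is flat. Fix $\delta\in(0,1)$.

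**Assumption 1.** Condition (3.3) holds, and $q_i(0)\ge\delta$ for $i=1,2$.

**Assumption 2.** $h_1=h_2=h$, and $h'$ is log-concave.

For instance, both hold with $\delta=1/3$ for $h(z)=p+(1-p)F(nz)$, where $F$ is the logistic or normal distribution function, $p$ is small and $n$ is large. Appendix C shows that the equality $h_1=h_2$ cannot simply be deleted. Log-concavity is used only through the next lemma, in which $q=1-h$.

**Lemma 4.1** *Under Assumptions 1 and 2, with $\epsilon<1/4$:*

[1] *the hazard rate $\lambda=h'/q$ is nondecreasing, that is, $q$ is log-concave;*

[2] *$h'\ge H\min(h-p,\,1-h)$, where $H=\sup h'\ge 1/(4\epsilon)$;*

[3] *$h'(z)\le2\epsilon/|z|$ for $|z|\ge2\epsilon$.*

**Proof.** The set where $h'>0$ is an interval unbounded above, and $h=p$ outside it. On it write $h'=I(h)$. Then $I$ is locally Lipschitz and $I'(h)=(\log h')'$ almost everywhere, so $I$ is concave and positive on $(p,1)$. Hence $I(v)/(1-v)$ is nondecreasing and $I(v)/(v-p)$ is nonincreasing. This gives [1] and the first inequality of [2].

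By (3.3), $h'(z_0)\ge1/(4\epsilon)>1$ for some $|z_0|\le\epsilon$. For $z\ge2\epsilon$ we have $h'\ge\min(h'(z_0),h'(z))$ on $[\epsilon,z]$, while the integral of $h'$ there is at most $\epsilon$. This gives [3] for positive $z$, and negative $z$ is treated alike. ∎

## 5 Stochastic approximation

Call $f:\mathbb R^2\to\mathbb R$ a *test function* if the plane is covered by finitely many closed convex polygonal cells, on each of which $f$ agrees with a function $f^j\in C^1(\mathbb R^2)$. Say that $f$ *rises* at $a$ if $\nabla f^j(a)\cdot\Psi(a)>0$ for every cell containing $a$, and that it *falls* if $-f$ rises. For an affine piece, the condition is simply

$$f^j(U(a))>f(a).$$

The next two lemmas hold for arbitrary sigmoids.

**Lemma 5.1** *With probability one, the following holds for every test function $f$ and every $k\in\mathbb R$. If $f$ rises at all points of $\Lambda\cap\{f=k\}$, or falls at all of them, then this set is empty.*

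**Lemma 5.2** *Let $\Delta_t=a_{2,t}-a_{1,t}$ and $\mu_t=U_2(a_t)-U_1(a_t)$. The event that $\Delta_t\to0$, $\mu_t\to0$ and $\mu_t\Delta_t\ge2\Delta_t^2$ for all large $t$ has probability zero.*

**Proof.** See Appendix A.

## 6 Analysis

From now on Assumption 1 holds and $\epsilon$ is sufficiently small. Here and in Appendix B, the positive constants $c$ and $M$, and those in $O(\cdot)$, depend only on $g,\ell,\delta$ and may change from line to line. Write $x\approx X$ if $x$ is within $O(\epsilon)$ of the point or set $X$. A prime on a point denotes its mirror image in the diagonal.

### 6.1 Seven cycles

For $a\in V$, the victim at $CD$ switches with probability at least $\delta$. The stationary flow out of $CD$ equals the flow into it, so $\delta\sigma_a(CD)\le1-\sigma_a(CD)$. The same holds for $DC$. Thus

$$-\frac{\ell}{1+\delta}\le U_i(a)\le1+\frac g{1+\delta}.$$

All stationary states therefore lie in $V\cap Q$, where $Q=[-\ell+\epsilon,\,1+g-\epsilon]^2$. So does $\Lambda$, by Lemma 5.1 applied to the two coordinates.

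The flow $\sigma_a(s)P_a(s,s')$ is balanced at each outcome, so it is a sum of constant flows around simple cycles, loops included. (Subtract cycles one at a time.) Consequently $U(a)$ is a convex combination of the mean payoffs of simple cycles. A cycle that uses the step $s\to s'$ has weight at most its length times $\sigma_a(s)P_a(s,s')$. Discarding the cycles that use a step of probability $O(\epsilon)$ thus changes $U$ by $O(\epsilon)$.

For $a\in Q$, both $CD$ and $DC$ lead to $DD$ with probability at least $1-2\epsilon$. Seven cycles remain.

| Cycle | Mean payoff | Who switches at $CC$ | Who switches at $DD$ |
|---|---|---|---|
| $CC$ | $e=(1,1)$ | neither | |
| $DD$ | $0$ | | neither |
| $CC,DD$ | $e/2$ | both | both |
| $CC,CD,DD$ | $\tilde u=\big(\frac{1-\ell}3,\frac{2+g}3\big)$ | only 2 | both |
| $CC,DC,DD$ | $\tilde u'$ | only 1 | both |
| $DD,DC$ | $\bar u=\big(\frac{1+g}2,-\frac\ell2\big)$ | | only 2 |
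| $DD,CD$ | $\bar u'$ | | only 1 |

Except with probability at most $\epsilon$, player $i$ stays at $CC$ if $a_i\le1-\epsilon$ and switches if $a_i\ge1+\epsilon$. Likewise he stays at $DD$ if $a_i\le-\epsilon$ and switches if $a_i\ge\epsilon$.

**Lemma 6.1** *Let $a\in Q$ with $a_1\le a_2$, and write $U=U(a)$.*

(a) *If $a_1\le1-\epsilon$ and $a_2\ge\epsilon$, then $U\approx\operatorname{conv}\{e,\tilde u,\bar u\}$. One may omit $\bar u$ if $a_1\ge\epsilon$, omit $e$ if $a_2\ge1+\epsilon$, and omit $\tilde u$ if $a_1\le-\epsilon$ or $a_2\le1-\epsilon$.*

(b) *If $a_1\ge\epsilon$ and $a_2\ge1+\epsilon$, then $U\approx\operatorname{conv}\{\tilde u,e/2\}$.*

(c) *If $0\le a_2\le\epsilon$, then $U\approx\theta z$ for some $\theta\in[\delta,1]$ and $z\in\operatorname{conv}\{e,\bar u\}$.*

(d) *If $a_1\le\epsilon$ and $a_2\le1-\epsilon$, then $U_1>a_1$, provided that $a_2\ge0$ or Assumption 2 holds.*

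**Proof.** Parts (a) and (b) are read from the table.

In (c), the flow out of $CC$ is at most $2\epsilon$, and hence so is the flow $DD\to CC$. Player 2 switches at $DD$ with probability at least $\delta$. Therefore the flow $DD\to CD$ is at most $2\epsilon/\delta$, and the loop at $DD$ has weight at most $1-\delta$. Only $e$, $\bar u$ and that loop remain.

If $a_2\ge0$ in (d), then (a) and (c) give $U_1\ge\delta/2-O(\epsilon)$. If $a_1\le-1/4$, only $e$, $0$ and $\bar u$ remain, so $U_1\ge-O(\epsilon)$. Finally let $-1/4<a_1\le a_2<0$. Comparing the flow $DD\to CC$ with the flow out of $CC$, and using the log-concavity of $q$, we get

$$\sigma_a(DD)\,q(\tfrac14)^2\le2q(1)\le2q(\tfrac14)^4/\delta^3 .$$

So $\sigma_a(DD)\approx0$ and $U\approx e$. ∎

If $\ell\le1+g$, then $a_1+a_2\ge0$ on $V$, so the condition $a_2\ge0$ holds there automatically.

### 6.2 The theorem

The line through $\tilde u$ and $\bar u$ is $z_2+Kz_1=u^*$, where

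$$K=\frac{4+2g+3\ell}{1+3g+2\ell},\qquad u^*=1+\frac{g^2+1-\ell^2-\ell}{1+3g+2\ell}. \tag{6.4}$$

Let $w$ be the point of this line with $w_1=\max(\tilde u_1,0)$. Thus $w=\tilde u$ if $\ell\le1$, and $w=(0,u^*)$ if $\ell\ge1$.

**Theorem 6.2** *Given $g,\ell>0$ and $\delta\in(0,1)$, there are $M,\epsilon_0>0$ such that the following holds whenever $\epsilon<\epsilon_0$ and Assumption 1 is satisfied. Put $\rho=M\epsilon$.*

[1] *Let $g<1$, and suppose that $\ell\le1+g$ or that Assumption 2 holds. Then $a_t\to N_\rho(e)$ with probability one.*

[2] *Let $g>1$ and $g^2+1>\ell^2+\ell$. With probability one, $a_t\to N_\rho(z)$ for some $z\in\{w,w',e\}$. Under Assumption 2, the alternative $z=e$ has probability zero.*

[3] *Let $g>1$ and $g^2+1\le\ell^2+\ell$, and let Assumption 2 hold. There is a locally stable state within $\rho$ of $(0,1)$ and one within $\rho$ of $(1,0)$. Every locally stable state is within $\rho$ of one of these two points.*

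**Proof.** See Appendix B.

Part [1] contains case [1] of CM's Theorem 7.3. Part [2] contains their cases [2] and [3.1], because $g>1\ge\ell$ implies $g^2+1>\ell^2+\ell$. Part [3] is their case [3.2], which concerns the limit $\epsilon\to0$, as their Lemma E.5 makes explicit. Their formulas for the limit points include terms of order $p$. These are absorbed in $\rho$, since $p\le\epsilon$.

The table explains the threshold $g=1$. Below it, every cycle other than steady cooperation pays each player less than 1. Above it, the cycle $CC,CD,DD$ pays the cheater more than 1.

## 7 Conclusion

Under the corrected hypotheses, all four cases of the theorem follow, with an error of order $\epsilon$. Two questions are not settled here. I have not determined whether cooperation is still excluded in part [2] when the players have different sigmoids with log-concave derivatives. And part [3] is a statement about local stability, as it is in CM. It does not assert convergence of the process.

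## A Proofs of Lemmas 5.1 and 5.2

In this appendix the sigmoids are fixed, and constants may depend on them.

Let $v_a=(I-P_a+\mathbf 1\sigma_a)^{-1}(u-U(a))$, a function from outcomes to $\mathbb R^2$. It is $C^1$ in $a$ and satisfies $v_a-P_av_a=u-U(a)$. Put

$$A_t=ta_t+(P_{a_t}v_{a_t})(s_t),\qquad \xi_{t+1}=v_{a_t}(s_{t+1})-(P_{a_t}v_{a_t})(s_t).$$

The $\xi_t$ are bounded martingale differences. Since $a_{t+1}-a_t=O(1/t)$,

$$A_t=ta_t+O(1),\qquad A_{t+1}-A_t=U(a_t)+\xi_{t+1}+O(1/t). \tag{A.5}$$

**Proof of Lemma 5.1.** By (A.5),

$$\frac{A_{t+1}}{t+1}-\frac{A_t}t=\frac{\Psi(a_t)}{t+1}+\frac{\xi_{t+1}+O(1/t)}{t+1}.$$

The last terms form a series that converges almost surely, by $L^2$ martingale convergence. Fix a path on which it converges. Adding the tail of the series to $A_t/t$ gives a sequence $b_t$ with

$$b_t-a_t\to0,\qquad b_{t+1}-b_t=\Psi(a_t)/(t+1).$$

Suppose that $f$ rises on $\Lambda\cap\{f=k\}$. By compactness there is $\eta>0$ such that $\nabla f^j(b)\cdot\Psi(a)\ge\eta$ whenever $b$ lies in cell $j$, $b$ is within $\eta$ of both $\Lambda$ and $a$, and $|f(b)-k|\le2\eta$. Integrate along the segment from $b_t$ to $b_{t+1}$. For large $t$ this gives

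$$|f(b_t)-k|\le\eta\quad\Longrightarrow\quad f(b_{t+1})\ge f(b_t)+\frac\eta{t+1}.$$

The harmonic series diverges, and the increments of $f(b_t)$ tend to zero. So if $f(b_t)$ enters this band at a late time, it leaves through the top and never again drops below $k+\eta/2$. Hence $k$ is not a limit point of $f(b_t)$, and $k\notin f(\Lambda)$. ∎

**Proof of Lemma 5.2.** Let $Z_t=A_{2,t}-A_{1,t}=t\Delta_t+O(1)$ and $\zeta=Z_{t+1}-Z_t$, and let $B$ be a constant bound on $|\zeta|$. Write $E_t$ for expectation given the first $t$ periods.

The difference of the two coordinates of $v_a$ is not constant across outcomes, because $u_2-u_1$ is not. As $P_a$ is positive and $V$ is compact, the conditional variance of $\xi_{2,t+1}-\xi_{1,t+1}$ is bounded away from zero. So there is $\nu>0$ such that $\nu_t:=E_t\zeta^2/B^2\in[\nu,1]$ for large $t$. On the event in question, (A.5) also gives

$$Z_tE_t\zeta=t\Delta_t\mu_t+o(1)\ge2Z_t^2/t-o(1).$$

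Put $W_t=Z_t^2+B^2t$ and $\theta_t=Z_t^2/W_t$. The increments of $\log W_t$ are $O(t^{-1/2})$, and

$$\log\frac{W_{t+1}}{W_t}=\frac{2Z_t\zeta+\zeta^2+B^2}{W_t}-\frac{2Z_t^2\zeta^2}{W_t^2}+O(t^{-3/2}).$$

Since $t/W_t=(1-\theta_t)/B^2$, on the event we obtain

$$t\,E_t\log\frac{W_{t+1}}{W_t}\ \ge\ 1+3\theta_t+(1-\theta_t)(1-2\theta_t)\nu_t-o(1)\ \ge\ 1+\nu-o(1). \tag{A.6}$$

The martingale part of $\log W_t$ is almost surely $o(\log t)$, by martingale convergence and Kronecker's lemma, because $\sum 1/(t\log^2t)<\infty$. Summing (A.6) yields $W_t\ge t^{1+\nu-o(1)}$, so $\theta_t\to1$. The middle expression in (A.6) then tends to 4, and summing again yields $W_t\ge t^{4-o(1)}$. This contradicts $W_t=O(t^2)$. ∎

## B Proof of Theorem 6.2

Test functions given on $\{a_1\le a_2\}$ are extended by reflection. The assumptions treat the players alike, so it suffices to check them on that half-plane. We work on the event of Lemma 5.1, where $\Lambda\subset V\cap Q$. The letters (a) to (d) refer to Lemma 6.1.

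### B.1 A lemma on cooperation

Given a constant $M_0$, let

$$N=\{a:|a_i-1|<M_0\epsilon,\ i=1,2\},\qquad N_0=\{a\in N:q(1-\min_i a_i)<1-2\sqrt\epsilon\}.$$

**Lemma B.1** *Let $g>1$, let Assumptions 1 and 2 hold, and let $\epsilon$ be small. On $N\setminus N_0$ we have $U_i<a_i$ for both $i$. There is a constant $\beta>0$ such that, for $a\in N_0$ with $a_1<a_2$,*

$$\frac{U_2-U_1}{a_2-a_1}+\beta\,\lambda(1-a_2)\,(U_2-a_2)\ge3. \tag{B.7}$$

**Proof.** On $N$ both players switch at $DD$, except with probability $O(\epsilon)$. Each remaining cycle then visits $CC$, so $\sigma_a(CC)\ge1/3-O(\epsilon)$. On $N\setminus N_0$ both also switch at $CC$, except with probability $O(\sqrt\epsilon)$. There $U=e/2+O(\sqrt\epsilon)$, which proves the first claim.

Now let $a\in N_0$ and $\Delta=a_2-a_1>0$. Write $\sigma=\sigma_a$, $b=1-a_2$, $x_i=q(1-a_i)$ and $r=(x_2-x_1)/\Delta$. We make three estimates.

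First, each player moves from $C$ to $D$ as often as from $D$ to $C$:

$$
\begin{aligned}
\sigma(CC)x_1+\sigma(CD)q(-\ell-a_1)&=\sigma(DC)q(1+g-a_1)+\sigma(DD)q(-a_1),\\
\sigma(CC)x_2+\sigma(DC)q(-\ell-a_2)&=\sigma(CD)q(1+g-a_2)+\sigma(DD)q(-a_2).
\end{aligned}
$$

Subtract, and use Lemma 4.1[3]. With $m=q(-\ell-a_1)+q(1+g-a_1)\approx1$,

$$\sigma(CC)(x_2-x_1)=m\,[\sigma(CD)-\sigma(DC)]+O(\epsilon\Delta).$$

Since $U_2-U_1=(1+g+\ell)[\sigma(CD)-\sigma(DC)]$ and $1+g+\ell>2$, we get

$$(U_2-U_1)/\Delta\ge r/2-1 .$$

Second, $U_2-1$ equals $\sigma(CC)$ times the expected sum of $u_2-1$ between successive visits to $CC$. With probability $x_2(1-x_1)$ the excursion begins with $CD$, and its expected sum is then $g-1+O(\epsilon)$. With probability $x_1$ it begins with $DC$ or $DD$, and its expected sum is $O(1)$. Otherwise the sum is zero. Hence

$$U_2-1\ge cx_2-Mx_1 .$$

Third, Lemma 4.1[1] gives $x_2\ge x_1\exp(\lambda(b)\Delta)$, so $r\ge\lambda(b)x_1$.

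Take $\beta=1/(4M)$. By the three estimates, the left side of (B.7) is at least

$$r/4+\beta\lambda(b)(cx_2+b)-1. \tag{B.8}$$

Here $cx_2+b\ge cx_2/2$, because $b<0$ implies $x_2\ge\delta$, while $|b|<M_0\epsilon$. There are three possibilities.

- If $x_2\le\sqrt\epsilon$, then $b>0$ and $b\lambda(b)\ge\int_0^b\lambda\ge\log(\delta/\sqrt\epsilon)$.
- If $\sqrt\epsilon\le x_2\le1-\sqrt\epsilon$, then $\lambda(b)x_2=h'(b)\ge(\sqrt\epsilon-\epsilon)/(4\epsilon)$, by Lemma 4.1[2].
- If $x_2\ge1-\sqrt\epsilon$, then $r\ge\sqrt\epsilon/(2M_0\epsilon)$, because $a\in N_0$.

In each case (B.8) exceeds 3 when $\epsilon$ is small. ∎

### B.2 Proof of part [1]

Since $g<1$, every mean payoff $z\ne e$ in the table has $z_2<1$. Choose $L\ge2$ so that $1-z_1\le L(1-z_2)$ for all seven, and let

$$f(a)=1-a_1+L\max(a_2-1+\epsilon,\,0)\qquad(a_1\le a_2).$$

The piece for $a_2\ge1-\epsilon$ is at most $M\epsilon$ at $U$, by the choice of $L$. The piece for $a_2\le1-\epsilon$ is $1-a_1$. On that cell, $U\approx e$ by (a) if $a_1\ge\epsilon$, and $U_1>a_1$ by (d) otherwise.

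So $f$ falls wherever it exceeds $M\epsilon$, and Lemma 5.1 gives $f\le M\epsilon$ on $\Lambda$. Since $f\ge1-a_1$ and $f\ge a_2-1$, every point of $\Lambda$ is within $O(\epsilon)$ of $e$. ∎

### B.3 Proof of part [2]

The hypotheses give $\tilde u_2>1$, $u^*>1$ and $\ell<g$. In particular $a_2\ge0$ whenever $a\in V$ and $a_1\le a_2$.

*Step 1: a dichotomy.* For $\kappa\in(0,1)$ let

$$f_\kappa(a)=a_2-1+\psi(a_1)\qquad(a_1\le a_2).$$

Here $\psi$ is continuous, vanishes at $1-\epsilon$, and has slopes $K$, $\kappa$, $-1/\kappa$ on $(-\infty,\epsilon]$, $[\epsilon,1-\epsilon]$, $[1-\epsilon,\infty)$. Note that $\psi\le0$. The three pieces are

$$f^1(z)\approx z_2+Kz_1-1-\kappa,\qquad f^2(z)\approx z_2-1-\kappa(1-z_1),\qquad f^3(z)\approx z_2-1+\frac{1-z_1}\kappa .$$

For every sufficiently small constant $\kappa$ there is a constant $\eta>0$ such that

$$f^1\ge2\eta\ \text{ at } e,\tilde u,\bar u;\qquad f^2\ge2\eta\ \text{ at }\tilde u;\qquad f^3\ge2\eta\ \text{ at }\tilde u,e/2 .$$

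Also $f^2(e)\approx0$. Let $a\in V\cap Q$ satisfy $f_\kappa(a)\le\eta$ and $|f_\kappa(a)|>M\epsilon$. For $M$ large, $f_\kappa$ rises at $a$, as we check cell by cell.

- Let $a_1\le\epsilon$. If $a_2\ge\epsilon$, then $f^1(U)>\eta$ by (a). Otherwise (c) gives $U_2+KU_1\ge\delta-O(\epsilon)>a_2+Ka_1$.
- Let $\epsilon\le a_1\le1-\epsilon$. By (a), $f^2(U)\ge-O(\epsilon)$, which suffices if $f_\kappa(a)<-M\epsilon$. If $f_\kappa(a)>M\epsilon$, then $a_2\ge1+\epsilon$, so $U\approx\tilde u$ and $f^2(U)>\eta$.
- Let $a_1\ge1-\epsilon$. Then $|f_\kappa(a)|>M\epsilon$ forces $a_2\ge1+\epsilon$, and $f^3(U)>\eta$ by (b).

Since $\Lambda$ is connected, Lemma 5.1 leaves two possibilities: $f_\kappa>\eta$ on $\Lambda$, or $f_\kappa\approx0$ on $\Lambda$.

*Step 2: the limit points.* Apply Step 1 to a small $\kappa$ and to $\kappa/2$. Suppose the second possibility occurs both times. Since

$$|f_\kappa(a)-f_{\kappa/2}(a)|\ge c\min(|a_1-1+\epsilon|,\,1),$$

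we get $a_1\approx1$, and then $a\approx e$, throughout $\Lambda$.

Otherwise the first possibility occurs for one of the two functions. That function is negative on the diagonal, so $\Lambda$ lies on one side of it, say $a_1<a_2$. On $\Lambda$ we then have $a_2>1+\eta$. By (b), $U_1\le1/2+O(\epsilon)$ if $a_1\ge1-\epsilon$. For $a_1\le1-\epsilon$, part (a) gives $U\approx\operatorname{conv}\{\tilde u,\bar u\}$, with $U\approx\tilde u$ if $a_1\ge\epsilon$ and $U\approx\bar u$ if $a_1\le-\epsilon$.

Thus the coordinate $a_1$ falls above $w_1+M\epsilon$ and rises below $w_1-M\epsilon$. By Lemma 5.1, $a_1\approx w_1$ on $\Lambda$. It follows that $U_2+KU_1\approx u^*$ on $\Lambda$, and Lemma 5.1 gives $a_2+Ka_1\approx u^*$ there. So $a\approx w$ throughout $\Lambda$.

*Step 3: cooperation is excluded.* Let Assumption 2 hold. Choose $M_0$ so that the alternative $z=e$ implies $\Lambda\subset N$, and suppose that it occurs. We apply Lemma 5.1 three times.

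The function $\min(a_1,a_2)$ falls on $N\setminus N_0$, which is a union of its level sets in $N$. So $\Lambda\subset N_0$.

Next take $(a_2-a_1)\,q(1-a_2)^\beta$ on $\{a_1\le a_2\}$. Off the diagonal, its logarithmic derivative along (2.2) is the left side of (B.7) minus 1. So it rises wherever it is positive in $N_0$, and $\Lambda$ lies on the diagonal.

On the diagonal $\Psi_1=\Psi_2$ by symmetry, and each level set of $a_1+a_2$ contains at most one point of $\Lambda$. So $\Psi=0$ on $\Lambda$.

Hence $\Delta_t\to0$, $\mu_t\to0$, and the second term of (B.7) tends to zero along the path. As $N_0$ is open, (B.7) and its mirror image give $\mu_t\Delta_t\ge2\Delta_t^2$ for large $t$. By Lemma 5.2 this has probability zero. ∎

### B.4 Proof of part [3]

Now $\ell>1$, so $\tilde u_1<0$. Also $\tilde u_2>1$ and $u^*\le1$.

*Step 1: location.* Let $U(a)=a$ with $a_1\le a_2$.

Suppose $a_1\le\epsilon$. Then $a_2>1-\epsilon$ by (d), and $a_1>-\epsilon$ by (a). If $a_2\ge1+\epsilon$, then (a) gives $a_2+Ka_1\approx u^*\le1$. So $a\approx(0,1)$ in any case.

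Suppose $a_1\ge\epsilon$. If $a_2\ge1+\epsilon$, then (b) gives $a_1<1-\epsilon$, and (a) gives $a_1\approx\tilde u_1<0$, which is impossible. So $a_2<1+\epsilon$. Either $a_1\ge1-\epsilon$, or $a\approx\operatorname{conv}\{e,\tilde u\}$ by (a). In both cases $a\approx e$.

Such a state is not locally stable. By Lemma B.1, with $M_0$ large, it lies in $N_0$. It lies on the diagonal, since otherwise the left side of (B.7) would equal 1. Near it, (B.7) shows that $\log|a_2-a_1|$ grows at rate at least 1. The diagonal is invariant, so no solution that starts off the diagonal converges to this state.

*Step 2: a formula near $(0,1)$.* Let $|a_1|\le\epsilon$ and $|a_2-1|\le\sqrt\epsilon$, and put $x=q(1-a_2)$ and $y=q(-a_1)$. The other six switching probabilities are within $\epsilon$ of 0 or 1, and their derivatives are $O(\epsilon)$ by Lemma 4.1[3]. Round them to 0 or 1. The invariant distribution on $(CC,CD,DC,DD)$ is then proportional to $(y,\ xy,\ x(1-y),\ x)$, and its mean payoff $G$ is

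$$G_1=\frac{y-\ell xy+(1+g)x(1-y)}{y+2x},\qquad G_2-1=\frac{(1+g+\ell)\,x\,(y-y^*)}{y+2x}, \tag{B.9}$$

where $y^*=(2+\ell)/(1+g+\ell)\in(0,1)$. For $x,y\in[c,1]$ the rounded chain has a single closed class. Near such chains the invariant distribution is a smooth function of all eight switching probabilities. So $U\approx G$ when $x,y\ge c$, and the same holds for the partial derivatives in $x$ and $y$.

*Step 3: existence.* As $x\to0$, $G\to e$ uniformly in $y\ge y^*/2$. Fix a constant $x_0\in(0,1)$ at which $G_2+KG_1\ge1+K/2$ for all such $y$. Consider the rectangle whose left, right, bottom and top sides are given by $y=y^*/2$, $a_1=\epsilon$, $x=x_0$ and $a_2=1+\sqrt\epsilon$.

By (B.9), $\Psi_2=G_2-1+O(\sqrt\epsilon)$ is negative on the left side and positive on the right. The function $\Psi_2+K\Psi_1$ is positive on the bottom. On the top it equals $u^*-1-\sqrt\epsilon+O(\epsilon)<0$, by (a).

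The Poincaré–Miranda theorem says that two continuous functions on a rectangle have a common zero if one has opposite signs on the vertical sides and the other on the horizontal sides. So the rectangle contains a stationary state. By Step 1 it is within $O(\epsilon)$ of $(0,1)$.

*Step 4: stability.* Take any stationary state $a\approx(0,1)$. Since $U_1\approx0$ while $e_1,\bar u_1\ge1/2$, the cycle $CC,CD,DD$ has weight at least $c$. Hence $x,y\ge c$. Both numerators in (B.9) are then $O(\epsilon)$, so $y\approx y^*$ and

$$(y+2x)\begin{pmatrix}\partial_yG_1&\partial_xG_1\\ \partial_yG_2&\partial_xG_2\end{pmatrix}\approx\begin{pmatrix}-(1+g)x/y&-y/x\\ (1+g+\ell)x&0\end{pmatrix}.$$

Put $X=dx/da_2=h'(1-a_2)$ and $Y=dy/da_1=h'(-a_1)$. The Jacobian of $\Psi$ is

$$J=\begin{pmatrix}-\alpha_1Y-1&-\alpha_2X\\ \alpha_3Y&O(\epsilon)X-1\end{pmatrix}+O(\epsilon),\qquad \alpha_1,\alpha_2,\alpha_3\in[c,M]. \tag{B.10}$$

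Since $y\approx y^*$, Lemma 4.1[2] gives $Y\ge cH$. Thus $Y\ge cX$ and $Y\ge1$, and

$$\operatorname{tr}J=-\alpha_1Y-2+O(\epsilon)(1+X)<0,$$

$$\det J=1+\alpha_1Y+\alpha_2\alpha_3XY+O(\epsilon)(1+X)(1+Y)>0 .$$

So the state is asymptotically stable. Its mirror image is a locally stable state near $(1,0)$. ∎

## C Unequal sigmoid functions

This appendix is not used in the proof. It shows that part [3] can fail for two different logistic sigmoids.

Let $g>1$ and $g^2+1<\ell^2+\ell$. Fix a small $\epsilon$ and a logistic $h_1$ that satisfies Assumption 1. Let $h_2(z)=p+(1-p)F(nz)$ with $F$ logistic, and let $n\to\infty$.

Consider any stationary state near $(0,1)$. Lemma 4.1 applies to each $h_i$ separately, so (B.10) and $\det J>0$ remain valid. By (B.9),

$$1/x\approx\ell-\frac{g^2-1}{2+\ell}>1 .$$

Thus $x$ stays away from 0 and 1. As $n\to\infty$ we therefore have $a_2\to1$ and $X\to\infty$, while $Y$ stays bounded.

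As in Lemma B.1, write $U_2-1=\sigma_a(CC)R(x)$, where $R$ is the expected sum of $u_2-1$ over an excursion from $CC$. With the other switching probabilities held fixed, $R$ is affine in $x$. At $x=0$, play can leave $CC$ only through a defection by player 1. This has probability at least $q_1(2)>0$, and the ensuing excursion has expected sum at most $-c$. So $R(0)\le-c\,q_1(2)$.

At the stationary state $R(x)\to0$, because $U_2=a_2\to1$. Hence

$$\partial_xU_2=\sigma_a(CC)\,\frac{R(x)-R(0)}x+R(x)\,\partial_x\sigma_a(CC)$$

stays above a positive number independent of $n$, once $n$ is large. Since $X\to\infty$, it follows that $\operatorname{tr}J\to+\infty$. For large $n$, every stationary state near $(0,1)$ is a source.
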